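Claude

*Autonomous unpublished manuscript*

UDC 519.6

# On Newton's Method for Two Quadratic Equations with Solutions in Convex Position: Generically Infinitely Many Attracting Cycles

We study the global behaviour of Newton's method for two real quadratic equations whose four solutions are real and form a convex quadrilateral. For an open and dense set of such systems the method has an attracting cycle of period greater than one. For a generic such system, in the sense of Baire category, it has infinitely many. More precisely, the systems having a cycle of large period with any prescribed real characteristic polynomial are dense in this class. Infinitely many attracting cycles also occur generically in an open set of complex quadratic systems. For any degrees, at least two of which exceed one, we obtain systems with only real solutions and arbitrarily many attracting cycles.

**Key words and phrases:** Newton's method, systems of nonlinear equations, global convergence, attracting cycles, Barna's theorem, Newhouse phenomenon.

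## 1. Introduction

Many high-order methods for a system of equations

$$F(z)=0 \tag{1}$$

are assembled from the Newton step

$$N(z)=z-F'(z)^{-1}F(z). \tag{2}$$

Zhanlav, Chuluunbaatar and Ankhbayar [1] compare the fourth-order iteration $z_{n+1}=N(N(z_n))$ with two iterations that reuse the Jacobian. Their theorems are local. Their test system, however, which consists of two quadratic and four linear equations, is solved from a rough initial guess. We ask whether such success can be expected for other systems of this form.

For one equation there is a classical answer. By Barna's theorem [2], Newton's method for a polynomial with only real simple roots converges from almost every real initial guess. Moreover, by Fatou's theorem on critical points [3], the number of attracting cycles is bounded in terms of the degree for every polynomial.

Two quadratic equations form the simplest case that does not reduce to one variable. It was studied over the reals by Peitgen, Prüfer and Schmitt [4], and over the complex numbers by Hubbard and Papadopol [5] and Roeder [6]. De Leo [7, 8] conjectured that Barna's theorem extends to the plane: if all the solutions allowed by Bézout's theorem are real and distinct, then their basins have full measure [8, Conjecture 2(3)]. His experiments with quadratic systems support this.

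Let $\mathcal C$ be the set of quadratic maps $F:\mathbb R^2\to\mathbb R^2$ whose zeros are the four vertices of a strictly convex quadrilateral. It is an open subset of the space of coefficients, and it contains every system in which an ellipse meets another conic in exactly four points. We show that the conjecture fails on an open and dense subset of the whole class $\mathcal C$, and that a generic system in $\mathcal C$ has infinitely many attracting cycles. Here and below, *generic* means belonging to a countable intersection of open dense sets.

Generic coexistence of infinitely many attracting cycles was discovered by Newhouse [9] for surface diffeomorphisms and by Buzzard [10] for polynomial automorphisms. We use their Baire category argument. We also use the geometry described in [5, 8]: the explicit inverse branches of $N$, its two parabolas of critical values, and its line of fixed points at infinity. The new step is a construction of long cycles that pass repeatedly near infinity. Their trace and determinant can be prescribed using only the two parameters that describe the shape of the quadrilateral.

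## 2. Convergence Analysis

A *cycle* is a periodic orbit of $N$ on which $F'$ is invertible. If its least period is $m$, its *multipliers* are the eigenvalues of $DN^m$ at one of its points. It is *attracting* if all multipliers have modulus less than one.

**Theorem 1.** *Let $T,\Delta\in\mathbb R$ and $M\in\mathbb N$. The systems for which $N$ has a cycle of least period greater than $M$, whose multipliers are the roots of $\mu^2-T\mu+\Delta$, are dense in $\mathcal C$.*

We first reduce the system to a normal form and prove seven lemmas.

The components of $F\in\mathcal C$ span the pencil of conics through the four zeros. This pencil contains an ellipse, and it contains no nonzero affine function. Hence the two quadratic parts are independent and can be diagonalized simultaneously. Newton's method is invariant under affine changes of the variables and invertible linear combinations of the equations. We may therefore take the components to be $x^2-c_1y-c_2$ and $y^2-c_3x-c_4$. After an arbitrarily small perturbation $c_1c_3\ne0$, and rescaling gives

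$$f_1=x^2-y-a,\qquad f_2=y^2-x-b,\qquad \lambda=(a,b). \tag{3}$$

The Jacobian is singular on the hyperbola $\Sigma=\{4xy=1\}$, which we parametrize by

$$\gamma(k)=\Big(-\frac k2,\,-\frac1{2k}\Big).$$

With $P(k)=k^3-4bk^2+4ak-1$ we have

$$h_k:=f_1-kf_2=\Big(x+\frac k2\Big)^2-k\Big(y+\frac1{2k}\Big)^2-\frac{P(k)}{4k}. \tag{4}$$

The three pairs of real lines through the four zeros belong to the pencil. So $P$ has three roots

$$0<k_1<k_2<k_3,\qquad k_1k_2k_3=1. \tag{5}$$

Let $\Lambda$ be the set of all $\lambda$ satisfying (5). In the coordinates $(-\log k_1,\log k_3)$ it is the open sector in which each coordinate is less than twice the other. In particular, $\Lambda$ is connected. It suffices to prove density in $\Lambda$. The substitution $(x,y,a,b,k)\mapsto(y,x,b,a,1/k)$ will be called the *mirror symmetry*. We often omit $\lambda$ from the notation.

For a pair of signs $\varepsilon=(\varepsilon_1,\varepsilon_2)$ and a point $w$ with $f_1(w),f_2(w)>0$, put

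$$S_\varepsilon(w)=w+\big(\varepsilon_1\sqrt{f_1(w)},\ \varepsilon_2\sqrt{f_2(w)}\big).$$

If $z=S_\varepsilon(w)$, Taylor's formula gives

$$F(z)=F'(z)(z-w). \tag{6}$$

Thus $N(z)=w$, unless $z=\gamma(k)$ for some $k$. In that case $\nabla h_k(z)=0$, so (6) gives $h_k(z)=0$, that is, $P(k)=0$. Consequently $S_\varepsilon$ is a local inverse of $N$ wherever its value is not one of the three *exceptional points* $\gamma(k_i)$.

Along an orbit $z_n=(x_n,y_n)$ of $S_\varepsilon$ we write $d_n=\sqrt{f_1(z_n)}$ and $e_n=\sqrt{f_2(z_n)}$. The first lemma is a Koenigs-type linearization at infinity (cf. [3]).

**Lemma 1.** *Suppose that $z_n=S_\varepsilon^n(z)$ is defined for all $n$, that $\varepsilon_1x_n\to+\infty$ and $\varepsilon_2y_n\to+\infty$, and that $|x_n/y_n|$ stays between positive constants. Then there is an analytic map $K=(X,Y)$ with $XY\neq0$ such that, uniformly on a complex neighbourhood of $(z,\lambda)$,*

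$$z_n=2^nK+\gamma(-Y/X)+o(1),\qquad S_{-\varepsilon}(z_n)=\gamma(-Y/X)+o(1). \tag{7}$$

*The derivative of $K=\lim 2^{-n}S_\varepsilon^n$ at the point $z_n$ tends to the identity.*

**Proof.** Far out in a complex cone around the directions of the $z_n$,

$$S_{-\varepsilon}(z)=\Big(\frac y{2x},\frac x{2y}\Big)+O(|z|^{-1}),\qquad S_\varepsilon(z)=2z-S_{-\varepsilon}(z)=2z+O(1).$$

Take $\rho$ small and $n$ large. Orbits starting in the complex ball of radius $\rho|z_n|$ about $z_n$ then stay in this cone. On the ball, the limit $K$ exists uniformly and $K(z)=z+O(1)$. Cauchy's estimate gives the last assertion. The second formula in (7) is now immediate. The first follows from $z_n-2^nK=\sum_{i\ge n}2^{n-i-1}S_{-\varepsilon}(z_i)$. □

We call the limit map $z\mapsto\gamma(-Y/X)$ an *excursion*, and $S_{-\varepsilon}S_\varepsilon^m$ its approximation of length $m$. A *chain* is a finite composition of maps $S_\varepsilon$ and excursions in which no point produced is exceptional. This includes the points of the infinite orbits and the end points of the excursions.

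If the excursions in a chain are replaced by long approximations, we obtain a local inverse of an iterate of $N$. By Lemma 1, these inverses converge to the chain as all the lengths tend to infinity. The convergence is locally uniform in $(z,\lambda)$ and includes derivatives.

We first consider excursions from $\Sigma$ to itself.

**Lemma 2.** *For $k>k_3$ the orbit $z_n=S_{-+}^n\gamma(k)$ satisfies the hypotheses of Lemma 1 and contains no exceptional point. Its excursion ends at $\gamma(g(k))$, where $g$ is an analytic diffeomorphism of $(k_3,\infty)$ onto $(0,k_3^{-1/2})$, and*

$$k^{-1/2}\le g(k)\le (2/k)^{1/2}. \tag{8}$$

**Proof.** We claim that

$$k_3f_2(z_n)<f_1(z_n)<kf_2(z_n). \tag{9}$$

These inequalities force $f_1,f_2>0$. By (4), they hold provided that

$$z_n-\gamma(k_3)\in\{x<-\sqrt{k_3}\,|y|\},\qquad z_n-\gamma(k)\in\{|x|\le\sqrt k\,y\}.$$

Both inclusions hold for $n=0$. Under (9), the step $(-d_n,e_n)$ belongs to both of these convex cones. This proves (9) by induction.

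The orbit stays in the translate of the first closed cone by $z_0$, where $h_{k_3}$ has a positive lower bound. So it cannot converge to a zero of $F$, and it tends to infinity. The slopes $r_n=e_n/d_n$ lie in $(k^{-1/2},k_3^{-1/2})$, so Lemma 1 applies. No $z_n$ is exceptional, since $x_n<-k_3/2$.

Next we show that $r_n$ decreases. Put $j=r_n^{-2}\in(k_3,k)$, $U=x_n+j/2<0$ and $V=\sqrt j\,(y_n+1/(2j))$. Since $h_j(z_n)=0$ and $P(j)>0$, formula (4) gives $U<-|V|$. One step changes $(U,V)$ by $(-d_n,d_n)$. Hence $h_j(z_{n+1})=-2d_n(U+V)>0$, which means $r_{n+1}<r_n$.

The limit of $r_n$ is $\kappa:=g(k)$. Since $kP'(k)/P(k)=\sum_i k/(k-k_i)>3$, we have

$$h_{k/2}(z_0)=\frac{kP'(k)-3P(k)}{8k}>0.$$

Thus $r_0^2<2/k$, and (8) follows.

It remains to show that $g'\neq0$. Put $u_n=-2x_n-\kappa>0$ and $v_n=2y_n+1/\kappa$. The sequence $v_n-\kappa u_n$ has positive increments $2(e_n-\kappa d_n)$, and it tends to zero by (7). It is therefore negative, and

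$$v_n/e_n<u_n/d_n. \tag{10}$$

Let $\theta_n=-\partial_kx_n$ and $\eta_n=\partial_ky_n+\kappa\,\partial_kx_n$. Then $\theta_0>0$ and $\eta_0=(k^{-2}-\kappa)/2<0$. Differentiating the recursion gives

$$\theta_{n+1}=\theta_n+\frac{u_n\theta_n-\eta_n}{2d_n},\qquad
\eta_{n+1}=m_n\eta_n+\frac{\kappa\theta_n}2\Big(\frac{v_n}{e_n}-\frac{u_n}{d_n}\Big),$$

where $m_n=(2y_{n+1}+\kappa r_n)/(2e_n)$. Here $m_n>0$, because $2y_{n+1}>-1/k$ and $\kappa r_n>1/k$. Also $m_n=2+O(2^{-n})$.

By (10) and induction, $\theta_n>0$ and $\eta_{n+1}\le m_n\eta_n<0$. Therefore $-Xg'(k)=\lim2^{-n}\eta_n<0$. Finally, (8) and $g<k_3^{-1/2}$ give the limits of $g$ at the two ends of the interval. □

By the mirror symmetry, the excursions along $S_{+-}$ define a diffeomorphism $g:(0,k_1)\to(k_1^{-1/2},\infty)$. Put

$$I_1=(0,k_3^{-1/2}),\qquad I_2=(k_1^{-1/2},\infty),\qquad I=I_1\cup I_2,\qquad G=g^{-1}.$$

By (5), $G$ maps $I_1$ into $I_2$ and $I_2$ into $I_1$. By (8),

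$$2|\log k|\le|\log G(k)|\le2|\log k|+\log2.$$

Thus the iterates of $G$ approach $\{0,\infty\}$. The *escape rate* $A(k)=\lim_q2^{-q}|\log G^q(k)|$ exists and satisfies

$$A\circ G=2A,\qquad |\log k|\le A(k)\le|\log k|+\log2. \tag{11}$$

**Lemma 3.** *(a) Fix $\lambda_0\in\Lambda$. There is a positive analytic function $B(\xi,\tau,\lambda)$ near $(0,0,\lambda_0)$ such that, for small $\xi$ and small $\tau>0$, the excursion along $S_{+-}$ from $(\xi/\tau,-1/\tau^2)$ is defined and ends at $\gamma(B/\tau)$.*

*(b) The function $A$ is analytic in $(k,\lambda)$, and $\partial_kA\ne0$ on $I$. Near $k=\infty$, the difference $A-\log k$ is analytic in $(1/k,\lambda)$.*

**Proof.** (a) Write the orbit as $x_n=2^nU_n/\tau$, $y_n=-2^nV_n/\tau^2$. Then $U_0=\xi$, $V_0=1$, and

$$\begin{aligned}
2U_{n+1}&=U_n+\sqrt{U_n^2+2^{-n}V_n-4^{-n}a\tau^2},\\
2V_{n+1}&=V_n+\sqrt{V_n^2-2^{-n}\tau^3U_n-4^{-n}b\tau^4}.
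\end{aligned} \tag{12}$$

At $\xi=\tau=0$ we have $V_n=1$, and $U_n$ increases from $U_1=1/2$ to a finite limit. Near the limiting values the increments in (12) are $O(2^{-n})$, also for complex data. Hence both sequences converge uniformly on a complex neighbourhood of $(0,0,\lambda_0)$. Take $B=V_\infty/U_\infty$.

(b) For small $k$, the point $\gamma(k)$ corresponds to $\tau=\sqrt{2k}$, $\xi=-\tau^3/4$. Let $\zeta=k$ on $I_1$ and $\zeta=1/k$ on $I_2$. Part (a), its mirror image and the inverse function theorem show that near each end

$$\zeta\circ G=\zeta^2\beta(\zeta,\lambda), \tag{13}$$

where $\beta$ is positive, analytic at $\zeta=0$, and depends on the end. As in Böttcher's construction [3], the series

$$A+\log\zeta=-\sum_{q\ge0}2^{-q-1}\log\beta(\zeta\circ G^q,\lambda)$$

converges uniformly for small complex $\zeta$. This proves (b) near the ends. The identity $A=2^{-q}A\circ G^q$ extends it to all of $I$. □

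In particular, $A$ is strictly decreasing on $I_1$ and strictly increasing on $I_2$.

We now locate a critical point of $N$. The function

$$\varphi(k)=f_1(\gamma(k))=\frac{k^2}4+\frac1{2k}-a$$

has negative derivative on $(0,1)$. By (5), $k_3^{-1/2}=\sqrt{k_1k_2}<1$, and

$$4\varphi(k_1)=(k_2-k_1)(k_3-k_1)>0,\qquad 4\varphi(\sqrt{k_1k_2})=-k_3(\sqrt{k_2}-\sqrt{k_1})^2<0.$$

So $\varphi$ has a simple zero $p\in(k_1,\sqrt{k_1k_2})\subset I_1$. We parametrize $k\in(0,p]$ by $s=\sqrt{\varphi(k)}\ge0$, and consider the curve

$$z(s)=\gamma(k)+(s,-e),\qquad e=\sqrt{f_2(\gamma(k))},\qquad c=z(0).$$

For $s>0$ this is $S_{+-}\gamma(k)$. Identity (6) holds for $s=0$ as well.

The equation $\varphi(k)=(k-k_1)^2/4$ is equivalent to

$$2k_1k^2-(4a+k_1^2)k+2=0. \tag{14}$$

The left side has opposite signs at $k_1$ and $p$. So it has exactly one root $k_E$ between them, and this root is simple.

**Lemma 4.** *For every $s\ge0$ the point $z(s)$ is real, and its orbit $z_n$ under $S_{--}$ satisfies the hypotheses of Lemma 1. A point $z_n$ can be exceptional only if $n=0$ and $k=k_E$. If $Y$ is the function given by Lemma 1 and $\psi(s)=Y(z(s))$, then*

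$$\psi'(0)=\partial_xY(c)>0,\qquad \psi(s)\to-\infty\quad(s\to\infty).$$

**Proof.** By (4),

$$s^2-k_1f_2(\gamma(k))=\Big(\frac{k-k_1}2\Big)^2-k_1\Big(\frac{k-k_1}{2kk_1}\Big)^2. \tag{15}$$

The right side is negative, except at $k=k_1$, where it vanishes and $s>0$. Hence $e$ is real and $e>s$.

The point $z(s)=(x,y)$ has $x>-1/2>y$. By (6), $F(z(s))=(2xs+e,\,-s-2ye)$, and both components are positive. If $x>0$, then $s>k/2$. This implies $y<-a$, and hence $d_0>x$. So in all cases $z_1$ lies in the open negative quadrant. By (6),

$$d_{n+1}^2=2|x_{n+1}|d_n+e_n,\qquad e_{n+1}^2=2|y_{n+1}|e_n+d_n.$$

The orbit is therefore defined for all $n$, the numbers $d_n,e_n$ have a positive lower bound, and $x_n,y_n\to-\infty$. For $n\geq1$,

$$|x_{n+1}|\ge2|x_n|-\sqrt a,\qquad |y_{n+1}|\ge2|y_n|-\sqrt b,\qquad \|z_{n+1}\|_\infty\le2\|z_n\|_\infty+O(1).$$

Hence $|x_n|$ and $|y_n|$ are both comparable to $2^n$, and Lemma 1 applies. These bounds also give $-\psi(s)\ge(|y_1|-\sqrt b)/2$, which tends to infinity with $s$.

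The matrix

$$DS_{--}(z_n)=\begin{pmatrix}1-x_n/d_n&1/(2d_n)\\ 1/(2e_n)&1-y_n/e_n\end{pmatrix} \tag{16}$$

has positive entries in the negative quadrant, which contains $c$. The covector $dY$ at a distant point of the orbit of $c$ is thus nonnegative, and it is nonzero by Lemma 1. Pulling it back gives $\partial_xY(c)>0$. Since $k$ is an analytic function of $s^2$, we have $z'(0)=(1,0)$.

Finally, suppose $z_n=\gamma(k_i)$. Both coordinates decrease along the orbit, so $k_i<k<k_2$. Hence $i=1$, $s\ge(k-k_1)/2$ and $e\le(k-k_1)/(2kk_1)$. By (15) both inequalities are equalities. Thus $n=0$ and $k=k_E$. □

The critical point $c$ will control the determinant of our cycle, and a turning point of $\psi$ will control its trace. By a *unit* we mean a nonvanishing analytic function.

**Lemma 5.** *Every nonempty open subset of $\Lambda$ contains a disc on which there are an analytic function $s_*(\lambda)>0$ and an odd integer $r$ such that*

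$$\partial_s\psi=\text{unit}\cdot(s-s_*(\lambda))^r$$

*near $s=s_*(\lambda)$. The value $t(\lambda)\in(0,p)$ of $k$ corresponding to $s_*$ differs from $k_1$ and $k_E$.*

**Proof.** The values of $\partial_s\psi$ at $k=k_1$ and at $k=k_E$ are analytic functions on $\Lambda$. We first show that neither vanishes identically.

Take $a=b\to\infty$. Then $k_1\sim1/(4a)$, and $k_E\sim1/(2a)$ by (14). At $k=k_E$ we have $s\sim1/(8a)$ and $y_0\sim-2a$. At $k=k_1$ we have $s\sim\sqrt a$ and $y_0\sim-4a$. In both cases, differentiating $s^2=\varphi(k)$ gives

$$z'(s)=\big(1+o(1),\ -4s(1+o(1))\big).$$

Since $d_n^2-e_n^2=(x_n-y_n)(x_n+y_n+1)$, the inequalities $y_n\le x_n\le-y_n-1$ persist along the orbit. Therefore

$$e_n=|y_n|+O(1),\qquad |y_n|=2^n|y_0|(1+o(1)),\qquad d_n^2\ge x_n^2+|y_n|/3.$$

In one half of the matrix (16), the first row thus consists of a number in $[0,1]$ and a term $O(|y_n|^{-1/2})$. The second row is $(1/(4e_n),\,1+O(|y_n|^{-1}))$. Multiplying these matrices, we find that at $z(s)$

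$$\partial_yY=1+o(1),\qquad 0\le\partial_xY\le(1+o(1))\sum_{n\ge0}\frac1{4e_n}=\frac{1+o(1)}{2|y_0|}.$$

At $k=k_E$ this gives $\partial_s\psi\le(\frac14-\frac12+o(1))/a<0$. At $k=k_1$ it gives $\partial_s\psi\sim-4\sqrt a$. Since $\Lambda$ is connected, we may shrink the given open set so that both values are nonzero on it.

By Lemma 4, for each $\lambda$ the function $\partial_s\psi$ has a positive zero of odd order. Among all such zeros, with $\lambda$ in our open set, choose one of least order $r$. By the Weierstrass preparation theorem, $\partial_s\psi$ is locally a unit times a monic real polynomial in $s$ of degree $r$. For each nearby $\lambda$ this polynomial has a real root of odd multiplicity. By minimality that multiplicity is $r$. So the polynomial is $(s-s_*(\lambda))^r$, with $s_*$ analytic. □

Let $p^*\in I_2$ and $c^*$ be the mirror counterparts of $p$ and $c$. Put

$$A_1(\lambda)=A(p),\qquad A_1^*(\lambda)=A(p^*),\qquad A_2(\lambda)=A(t).$$

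**Lemma 6.** *The disc in Lemma 5 contains a point $\lambda_0$ near which $(A_1,A_2)$ or $(A_1^*,A_2)$ is a system of local coordinates.*

**Proof.** We have $4ap=2+p^3\in(2,3)$ and $4a=\sum_i 1/k_i\in(1/k_1,3/k_1)$. By (11) and the mirror symmetry,

$$(A_1,A_1^*)=(-\log k_1,\ \log k_3)+O(1)$$

uniformly on $\Lambda$. In these coordinates $\Lambda$ contains arbitrarily large discs. By Brouwer's theorem, the image of $(A_1,A_1^*)$ has interior points. By Sard's theorem and analyticity, $dA_1\wedge dA_1^*\ne0$ on an open dense subset of $\Lambda$. It remains to prove that $A_2$ is not constant.

Suppose $A_2\equiv\alpha$ on the disc. Since $t<p$, the disc lies in a component $\Lambda'$ of $\{A_1<\alpha\}$. On $\Lambda'$ the equation $A(k)=\alpha$ has a unique solution $k\in(0,p)$, analytic in $\lambda$. Let $s(\lambda)>0$ correspond to it. By analytic continuation, $\partial_s\psi(s(\lambda),\lambda)=0$ throughout $\Lambda'$.

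The function $A_1$ is unbounded on the connected set $\Lambda$. Hence $\Lambda'$ has a boundary point in $\Lambda$, and $A_1=\alpha$ there. As $\lambda$ approaches this point, $s(\lambda)\to0$. This contradicts $\psi'(0)>0$. □

The last lemma connects the curve $z(s)$ to prescribed points of $\Sigma$.

**Lemma 7.** *Fix $\lambda_0\in\Lambda$, a point $z^0$ of the curve $z(s)$, and $k^0\in I$ with $P(k^0)\ne0$. Put $\alpha=A(k^0,\lambda_0)$, and define $\hat k(\lambda)$ near $k^0$ by $A(\hat k(\lambda),\lambda)=\alpha$. On a fixed neighbourhood of $(z^0,\lambda_0)$ there are analytic functions $\kappa_j(z,\lambda)$, and there are numbers $\delta_j>0$, such that each $\gamma\circ\kappa_j$ is a chain and, uniformly,*

$$\kappa_j\to\hat k(\lambda),\qquad \delta_j^{-1}d_z\kappa_j\to\frac{d_z\log|Y|}{\partial_kA(\hat k(\lambda),\lambda)}. \tag{17}$$

**Proof.** By Lemmas 4 and 1,

$$S_{+-}S_{--}^n(z)=\big(O(1),\ 2^{n+1}Y+O(1)\big),$$

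and the derivatives of the error terms are bounded. In the coordinates of Lemma 3(a), both $\xi$ and $\tau$ tend to zero together with their derivatives. The excursion from this point along $S_{+-}$ ends at $\gamma(\ell_n)$, where $\ell_n=B/\tau\to\infty$. By Lemma 3,

$$A(\ell_n)=\tfrac12 n\log2+\tfrac12\log|Y|+C(\lambda)+o(1), \tag{18}$$

where $C$ is analytic and the error tends to zero with its derivatives.

Let $q$ run through the large integers of the parity for which $G^q(k^0)\in I_2$. Let $n$ be the integer part of $2^{q+1}\alpha/\log2$. By (18), $2^{-q}A(\ell_n)\to\alpha$. So the equation

$$A(\kappa)=2^{-q}A(\ell_n) \tag{19}$$

defines an analytic function $\kappa(z,\lambda)$ close to $\hat k(\lambda)$.

Since $A$ is injective on $I_2$, (11) gives $G^q(\kappa)=\ell_n$. Thus $q$ excursions of the kind in Lemma 2 and its mirror image lead from $\gamma(\ell_n)$ to $\gamma(\kappa)$. All their starting values of $k$ lie in $(0,k_1)\cup(k_3,\infty)$. No point produced is therefore exceptional. Differentiating (19) gives (17) with $\delta=2^{-q-1}$. □

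**Proof of Theorem 1.** Take $\lambda_0$ as in Lemma 6. Such points are dense in $\Lambda$. We treat the case in which $(A_1,A_2)$ are local coordinates. In the other case one uses $c^*$ and $p^*$ in place of $c$ and $p$, and the mirror image of Lemma 7 for the first chain below.

Put $\alpha_i=A_i(\lambda_0)$. Define $\hat p(\lambda)$ near $p$ and $\hat t(\lambda)$ near $t$ by $A(\hat p)=\alpha_1$ and $A(\hat t)=\alpha_2$. Then

$$\hat p-p=\text{unit}\cdot(A_1-\alpha_1),\qquad \hat t-t=\text{unit}\cdot(A_2-\alpha_2). \tag{20}$$

Apply Lemma 7 to $(z^0,k^0)=(c,t)$, obtaining $\kappa_j,\delta_j$. Apply it again to $(z(s_*),p)$, obtaining $\tilde\kappa_j,\tilde\delta_j$. Since $t\ne k_1,k_E$, for large $j$ the composition

$$H_j=\gamma\circ\tilde\kappa_j\circ S_{+-}\circ\gamma\circ\kappa_j$$

is a chain on a fixed small closed ball $\mathcal B\subset\mathbb R^4$ centred at $(c(\lambda_0),\lambda_0)$. By (17), (20) and Lemma 5, uniformly on $\mathcal B$,

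$$H_j\to\gamma(\hat p),\qquad (\delta_j\tilde\delta_j)^{-1}DH_j\to\text{unit}\cdot(A_2-\alpha_2)^r\ \gamma'(\hat p)\otimes dY. \tag{21}$$

Here $D$ denotes the derivative in $z$. Note that $\det DH_j=0$.

We next describe $N$ near $c$. By Lemma 4, $c\notin\Sigma$. For $z=(x,y)$ near $c$, let $w=N(z)$, let $\eta$ be the first coordinate of $w$, and put $\sigma=x-\eta$. Then

$$f_1(w)=\sigma^2,\qquad z=w+\big(\sigma,-\sqrt{f_2(w)}\big).$$

So $(\eta,\sigma)$ are local coordinates at $c$. In the coordinates $\Theta=(x,f_1)$ on the target, $N$ is the fold $(\eta,\sigma)\mapsto(\eta,\sigma^2)$.

The kernel of $DN(c)$ is spanned by $(1,0)$. Its image is tangent to the parabola $f_1=0$, which is transverse to $\Sigma$ because $\varphi'(p)\ne0$. By Lemma 4, the vector $\nu=(\partial_yY,-\partial_xY)$ is not in the kernel. Consequently, at the centre of $\mathcal B$,

$$\operatorname{tr}\big(\operatorname{adj}(\gamma'\otimes dY)\,DN\big)=\pm\det(\gamma',DN\,\nu)\neq0. \tag{22}$$

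For a map $H(z,\lambda)$, consider the following four equations in $(z,\lambda)\in\mathcal B$:

$$\begin{gathered}
\Theta(N(z))-\Theta(H(z))=0,\qquad \det DN-\Delta\det DH=0,\\
(\delta_j\tilde\delta_j)^{-1}\big[\operatorname{tr}(\operatorname{adj}(DH)\,DN)-T\det DH\big]=0.
\end{gathered} \tag{23}$$

Take $H=H_j$ and let $j\to\infty$. By (20)–(22), the left sides converge uniformly to

$$\big(\eta+\hat p/2,\quad \sigma^2-\text{unit}\cdot(A_1-\alpha_1),\quad \text{unit}\cdot\sigma,\quad \text{unit}\cdot(A_2-\alpha_2)^r\big). \tag{24}$$

The functions $(\eta,\sigma,A_1,A_2)$ are local coordinates, and $r$ is odd. So, if $\mathcal B$ is small, the map (24) vanishes only at its centre and has Brouwer degree $\pm1$.

Fix $j$ so large that (23), with $H=H_j$, has the same degree on $\mathcal B$. Now let $H$ be obtained from $H_j$ by replacing the excursions by sufficiently long approximations. The degree is again unchanged, so (23) has a solution $(z,\lambda)\in\mathcal B$.

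The map $H$ is a local inverse of some iterate $N^m$. The first two equations give $N(z)=H(z)$, so $N^{m+1}(z)=z$. The other two say that

$$DN^{m+1}(z)=DH(z)^{-1}DN(z)$$

has determinant $\Delta$ and trace $T$.

We may take one excursion much longer than all the others. By (7), the largest norm among the $m+1$ points of the orbit is then attained only once. Hence $m+1$ is the least period, and it can be made greater than $M$. Since $\mathcal B$ is arbitrarily small, the theorem follows. □

We can now prove the main statement on convergence.

**Theorem 2.** *For a generic $F\in\mathcal C$, Newton's method has infinitely many attracting cycles. The systems in $\mathcal C$ for which it converges to a solution from a dense set of initial guesses form a nowhere dense set.*

**Proof.** Let $\mathcal O_M$ be the set of systems in $\mathcal C$ having an attracting cycle of least period greater than $M$. It is open by the implicit function theorem. It is dense by Theorem 1 with $T=\Delta=0$. Every system in $\bigcap_M\mathcal O_M$ has infinitely many attracting cycles. For a system in $\mathcal O_1$, the basin of the cycle is a nonempty open set of initial guesses from which the iteration does not converge. □

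**Remark 1.** Theorem 2 also holds for the iteration $N\circ N$ considered in [1]. It holds as well for systems of two quadratic and $n-2$ linear equations in $\mathbb R^n$ whose solutions are the vertices of a strictly convex quadrilateral. Indeed, the first step lands in the plane defined by the linear equations, and on this plane the method is the planar one. The additional multipliers are zero.

The construction extends to the complex systems studied in [5].

**Theorem 3.** *There is an open set of quadratic maps $\mathbb C^2\to\mathbb C^2$, whose closure contains $\mathcal C$, in which a generic system has infinitely many attracting cycles.*

**Proof.** Fix $\lambda_0$ as in Lemma 6. The functions $p,t,c,Y,A_1,A_2$ extend holomorphically to complex neighbourhoods. So does $A$ near $p$ and $t$, and formula (18) remains valid with $\log(-Y)$ in place of $\log|Y|$.

For complex $k$ near $p$ or $t$, a fixed number of iterations of $G$ leads into the small punctured discs on which (13) holds. All later iterates stay in these discs. The excursions corresponding to the first iterations are holomorphic by Lemma 1.

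For the later ones we use (12) with complex $\tau\ne0$. It defines holomorphically a sequence of successive preimages $z_n$ under $N$, all far from the exceptional points. The point

$$2z_n-z_{n+1}=\Big(\frac{y_n+a}{x_{n+1}},\frac{x_n+b}{y_{n+1}}\Big)$$

is another preimage of $z_n$, and it tends to $\gamma(B/\tau)$. So these excursions are holomorphic too.

By Lemma 3(b), $\exp A$ is injective near $k=\infty$, and $\exp(A\circ G^q)=\exp(2^qA)$. We may therefore replace (19) by

$$A(\kappa)=2^{-q}\big(A(\ell_n)+2\pi il\big),\qquad l\in\mathbb Z,$$

and still have $G^q(\kappa)=\ell_n$. By choosing $n$ and $l$, we obtain (17) for every complex $\alpha$ near the original real value.

The proof of Theorem 1 now applies at every complex $\lambda_1$ in a small ball about $\lambda_0$, with $\alpha_i=A_i(\lambda_1)$. The map (24) is holomorphic with an isolated zero, so its degree is positive. Hence parameters with attracting cycles of arbitrarily large period are dense in this ball.

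The complex quadratic maps equivalent to (3), with $\lambda$ in one of these balls, form an open set, since the reduction to (3) can locally be made continuous in the coefficients. The closure of this set contains $\mathcal C$. The argument of Theorem 2 completes the proof. □

Finally, the number of attracting cycles cannot be bounded in terms of the degrees once two equations are nonlinear. We raise the degrees by adding distant solutions, as is done for other root-finding methods in [11].

**Theorem 4.** *Let $n\ge2$, $d_1,d_2\ge2$, $d_3,\dots,d_n\ge1$ and $M\in\mathbb N$. Among real systems of degrees $d_1,\dots,d_n$ in $n$ unknowns, there is a nonempty open set on which all $d_1\cdots d_n$ solutions are real and simple, and Newton's method has at least $M$ attracting cycles of period greater than one.*

**Proof.** By Theorem 2, choose a system (3) in $\mathcal C$ with $M$ such cycles. Write $x_1=x$, $x_2=y$, and append the equations $x_i=0$ for $i\ge3$. Multiply the $i$-th equation by the factors $1-x_i/(jR)$, $j=1,2,\dots$, until its degree is $d_i$.

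For large $R$, the first two equations have

$$4+2(d_1-2)+2(d_2-2)+(d_1-2)(d_2-2)=d_1d_2$$

distinct real solutions. So the whole system has $d_1\cdots d_n$ real solutions, which are simple by Bézout's theorem. As $R\to\infty$, the Newton map converges in $C^1$ near the chosen cycles to the original one. The cycles therefore persist. Both properties are open. □

## 3. Examples

**Example 1.** Consider the wavelet system used as a test in [1]. Put $u=x_1$ and $v=x_2$. The four linear equations give

$$x_3=\tfrac12-2u,\qquad x_4=1-2v,\qquad x_5=\tfrac12+u,\qquad x_6=v.$$

The two quadratic equations become

$$\tfrac14+2v-4u^2-4v^2=0,\qquad \tfrac12u+u^2+v^2=0.$$

These are two circles, and a linear combination of them is the line $u+v=-1/8$. After two Newton steps the iterate lies on this line. From then on the method is the scalar one for $2u^2+\frac34u+\frac1{64}$, whose roots are $(-3\pm\sqrt7)/16$. So Newton's method converges whenever its first three steps are defined. This system lies outside $\mathcal C$, and its good behaviour comes from the hidden linear equation.

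**Example 2.** The decoupled system $x^2=1$, $y^2=1$ belongs to $\mathcal C$. Newton's method converges for it from every point off the coordinate axes. By Theorem 2, a generic small quadratic perturbation of this system nevertheless has infinitely many attracting cycles.

## 4. Conclusions

For two real quadratic equations with four real solutions in convex position, Newton's method has attracting cycles of period greater than one on an open dense set of systems. Generically it has infinitely many. Thus both Barna's theorem and Fatou's finiteness theorem fail generically throughout this class. The same conclusions hold for the fourth-order double Newton step.

The results are topological. The cycles constructed have long periods and travel far from the solutions, and we give no lower bound for the size of their basins. We do not know whether the systems with such cycles have full Lebesgue measure in $\mathcal C$, or whether the open set in Theorem 3 can be taken dense. The two methods of [1] that reuse the Jacobian are not covered by our proof.
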